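# A SHARP PARAMETER THRESHOLD FOR A VARIABLE-STEP RELAXED PROJECTION METHOD FOR SPLIT EQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Ma, Shi and Chen recently proposed a relaxed projection method for the split equality problem. It has a step size $\lambda$, a second step size $\nu\lambda$ with $\nu<1$, and a half-space enlargement $\gamma$. We determine how far these parameters can be increased. Let $s=\lambda L$, where $L$ is the squared norm of the coupling operator. A two-dimensional extremal problem defines a threshold $\gamma^*(s,\nu)$. For consistent problems whose constraint subdifferentials are bounded on bounded sets, the method converges weakly whenever its parameters stay in a compact part of the region $\gamma<\gamma^*(s,\nu)$. Every triple with $\gamma>\gamma^*(s,\nu)$, used alone or periodically together with one admissible triple, makes the method fail on some finite-dimensional polyhedral problem. We prove that $\gamma^*=1-s$ when $\nu s\le2$, and we find in closed form the set on which $\gamma^*>0$. For suitable $\lambda$ and $\gamma$, the second step size can be any number in $(0,4/L)$. A norm-free step rule and a strongly convergent Halpern-type variant are also treated.

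**Keywords** Split equality problem, relaxed projection method, subgradient extragradient method, sharp step size.

**MSC(2010)** 65K15, 90C25, 47J25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The *split equality problem* (SEP) of Moudafi [13] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [5]. Put $H=H_1\times H_2$, $S=C\times Q$, $G(x,y)=Ax-By$ and $L=\|G\|^2$. We assume throughout that $L>0$ and that the solution set $\Gamma=\{w\in S:Gw=0\}$ is nonempty.

Let $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le 0\}$, where $c$ and $q$ are convex and everywhere subdifferentiable. Following Fukushima [9], relaxed methods replace these sets, at the iterate $w_k=(x_k,y_k)$, by
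$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(y_k)+\langle\eta_k,y-y_k\rangle\le0\},$$
where $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(y_k)$. Yang [17] relaxed Byrne's CQ algorithm [4] in this way, with step sizes below $2/L$. Moudafi [13] gave a relaxed alternating scheme for (1.1).

With $S_k=C_k\times Q_k$, Wang, Ma, Shi and Chen [15] studied the two-step method
$$\begin{cases}u_k=P_{S_k}(w_k-\lambda_kG^*Gw_k),\\ T_k=\{w:\langle w_k-\lambda_kG^*Gw_k-u_k,\,w-u_k\rangle\le\gamma_k\|w_k-u_k\|^2\},\\ w_{k+1}=P_{T_k}(w_k-\nu\lambda_kG^*Gu_k).\end{cases} \tag{1.2}$$
Their main result [15, Theorem 3.1] asserts weak convergence when $\{\lambda_k\}$ converges and, for some $a,b>0$,
$$0<\nu<\min\Big\{1,\frac1L\Big\},\quad b<\lambda_k<\min\Big\{\frac1L,\sqrt{\frac{\nu}{2L}}\Big\},\quad 0<\gamma_k<\min\Big\{\frac{1-\lambda_k^2L^2}{2},\frac{1-\nu L-a}{2}\Big\}. \tag{1.3}$$

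Related methods are known for variational inequalities; see Anh [2] for relaxed projections in that setting. For $\nu=1$, $\gamma_k=0$ and $S_k=S$, scheme (1.2) is the subgradient extragradient method of Censor, Gibali and Reich [6]. Let $s<1$ be an upper bound for $\lambda_kL$. For $\gamma_k=0$, the analysis of Tan, Qin and Cho [14] permits a fixed factor $\nu<2/(1+s)$. Dong, Jiang and Gibali [7] instead compute the factor from the iterates. For the operator $G^*G$, their factor is below $2/(1-s)$.

All these conditions are sufficient ones. In this paper we find the threshold between convergence and failure for variable parameters. Define
$$\nu^*(s)=\begin{cases}\dfrac{2}{s(1-s)},&0<s\le s_0:=\dfrac{3-\sqrt5}{2},\\[2mm] 2\big(\sqrt{1-s}+\sqrt{2-s}\big)^2,&s_0<s<1.\end{cases} \tag{1.4}$$
We construct a function $\gamma^*(s,\nu)\in[0,1-s]$ with the following properties.

* Under the usual boundedness assumption on $\partial c$ and $\partial q$, the method converges weakly if $(\lambda_kL,\nu,\gamma_k)$ stays in a compact subset of $\{\gamma<\gamma^*(s,\nu)\}$.
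* No triple with $\gamma>\gamma^*(s,\nu)$ can be added to this region. The counterexamples use periodic parameters with at most two values.
* $\gamma^*(s,\nu)=1-s$ if $\nu s\le2$, and $\gamma^*(s,\nu)>0$ if and only if $\nu<\nu^*(s)$.

For instance, at $s=2/3$ and for small $\gamma_k$, every $\nu<6$ is admissible. This compares with $\nu<1$ in [15] and $\nu<6/5$ in [14], and the constant $6$ cannot be increased for variable step sizes.

Section 2 defines $\gamma^*$ and reduces the analysis of one step to the plane. Section 3 evaluates the threshold and proves weak convergence. Section 4 treats the Halpern-type variant, Section 5 proves sharpness, and Section 6 contains examples.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. It satisfies $\langle w-P_Kw,\,P_Kw-w'\rangle\ge0$ for all $w'\in K$. We need two known lemmas.

**Lemma 2.1.** [3, Chapter 5] *Suppose that $\|w_{k+1}-w^*\|\le\|w_k-w^*\|$ for all $k$ and all $w^*\in\Gamma$, and that every weak sequential cluster point of $\{w_k\}$ lies in $\Gamma$. Then $\{P_\Gamma w_k\}$ converges strongly, and $\{w_k\}$ converges weakly to the same point.*

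**Lemma 2.2.** [10] *Let $\rho_k,\zeta_k\ge0$, $\alpha_k\in(0,1)$ and $\delta_k,\sigma_k\in\mathbb R$ satisfy*
$$\rho_{k+1}\le(1-\alpha_k)\rho_k+\alpha_k\delta_k,\qquad\rho_{k+1}\le\rho_k-\zeta_k+\sigma_k .$$
*Suppose that $\sum\alpha_k=\infty$, that $\sigma_k\to0$, and that $\limsup_j\delta_{k_j}\le0$ along every subsequence with $\zeta_{k_j}\to0$. Then $\rho_k\to0$.*

Let $0<s<1$, $\nu>0$ and $\gamma\ge0$. An *$s$-triple* $(F,e,h)$ consists of a self-adjoint operator $F$ with $0\le F\le sI$ on a real Hilbert space, and two vectors $e,h$ of that space. It is *planar* if the space is $\mathbb R^2$ and $F$ is diagonal. For an $s$-triple put
$$g=F^{1/2}h,\qquad n=e-Fe-g,\qquad v=e-\nu g,\qquad\beta=\gamma\|e\|^2 .$$
Let $z$ be the projection of $v$ onto $\{z':\langle n,z'\rangle\le\beta\}$, and define
$$\Delta=\|z\|^2-\|e\|^2-2\nu\|h\|^2 .$$
The point $z$ is characterized by
$$z=v-\tau n,\qquad\tau\ge0,\qquad\langle n,z\rangle\le\beta,\qquad\tau(\langle n,z\rangle-\beta)=0. \tag{2.1}$$
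Consequently
$$\|z\|^2=\begin{cases}\|v\|^2-\dfrac{\langle n,v\rangle^2-\beta^2}{\|n\|^2},&\text{if }\langle n,v\rangle>\beta,\\ \|v\|^2,&\text{otherwise.}\end{cases} \tag{2.2}$$
If $e=0$, then $v=\nu n$ and $z=0$, so $\Delta=-2\nu\|h\|^2$.

By (2.2), $\Delta$ is homogeneous of degree two in $(e,h)$ and nondecreasing in $\gamma$. In finite dimension, $\Delta$ is continuous in $(F,e,h,\nu,\gamma)$ wherever $n\ne0$ or $\beta>0$. It is upper semicontinuous everywhere, because $\|z\|\le\|v\|$ with equality when $n=0$. Hence the maximum
$$M(s,\nu,\gamma)=\max\{\Delta:(F,e,h)\text{ is a planar $s$-triple},\ \|e\|^2+\|h\|^2=1\}$$
is attained. The function $M$ is upper semicontinuous, and nondecreasing in $s$ and in $\gamma$.

The choice $F=sI$, $h=0$, $\gamma=1-s$ gives $z=e$ and $\Delta=0$. We may therefore define
$$\gamma^*(s,\nu)=\min\{\gamma\ge0:M(s,\nu,\gamma)\ge0\}\in[0,1-s],$$
$$\mathcal D=\{(s,\nu,\gamma):0<s<1,\ \nu>0,\ 0\le\gamma<\gamma^*(s,\nu)\}=\{M<0\}.$$
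The set $\mathcal D$ is relatively open in $(0,1)\times(0,\infty)\times[0,\infty)$, and $\gamma^*$ is nonincreasing in $s$.

The next lemma links $\Delta$ with one step of (1.2).

**Lemma 2.3.** *Let $F$ be self-adjoint with $0\le F\le sI$, let $K$ be closed and convex, and let $w^*\in K\cap\ker F$. Given $w$, put $u=P_K(w-Fw)$, and let $w^+$ be the projection of $w-\nu Fu$ onto*
$$\{w':\langle w-Fw-u,w'-u\rangle\le\gamma\|w-u\|^2\}.$$
*Then, for the triple $(F,\,w-u,\,F^{1/2}u)$, we have $w^+=u+z$ and*
$$\|w^+-w^*\|^2=\|w-w^*\|^2+\Delta-2\tau\langle n,u-w^*\rangle\le\|w-w^*\|^2+\Delta .$$

**Proof.** Here $g=Fu$, $n=w-Fw-u$ and $u+v=w-\nu Fu$. Thus $w^+=u+z$, and
$$\|w^+-w^*\|^2-\|w-w^*\|^2=\|z\|^2-\|e\|^2+2\langle z-e,u-w^*\rangle .$$
Now use $z-e=-\nu Fu-\tau n$, $\langle Fu,u-w^*\rangle=\|h\|^2$ and $\langle n,u-w^*\rangle\ge0$. □

The following reduction to a finite-dimensional worst case is in the spirit of performance estimation [8].

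**Lemma 2.4.** *Every $s$-triple, in any real Hilbert space, satisfies $\Delta\le M(s,\nu,\gamma)(\|e\|^2+\|h\|^2)$.*

**Proof.** We may assume $\|e\|^2+\|h\|^2=1$. Write $M=M(s,\nu,\gamma)$ and fix $\tau$ as in (2.1). On the compact set $\Omega=\{(f,a,b):0\le f\le s,\ a^2+b^2=1\}$ define
$$\hat n=(1-f)a-\sqrt f\,b,\qquad\hat z=a-\nu\sqrt f\,b-\tau\hat n,$$
$$\Phi(f,a,b)=\big(\hat z^2-a^2-2\nu b^2-M,\ \hat n\hat z-\gamma a^2\big)\in\mathbb R^2 .$$
By the spectral theorem we may take $F$ to be multiplication by a function $f$ on a real space $L^2(\mu)$. Push the probability measure $(e^2+h^2)\,d\mu$ forward to $\Omega$ by the map $\big(f,\,e/\sqrt{e^2+h^2},\,h/\sqrt{e^2+h^2}\big)$. The integral of $\Phi$ against the resulting measure is
$$\big(\Delta-M,\ \langle n,z\rangle-\gamma\|e\|^2\big).$$
This vector therefore lies in the convex hull of the compact set $\Phi(\Omega)$. By Carathéodory's theorem for cones in $\mathbb R^2$, it equals $\sum_{i=1}^2t_i\Phi(f_i,a_i,b_i)$ with $t_1,t_2\ge0$.

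Consider the planar triple $F'=\operatorname{diag}(f_1,f_2)$, $e'=(\sqrt{t_i}\,a_i)_{i}$, $h'=(\sqrt{t_i}\,b_i)_{i}$, and put $z'=v'-\tau n'$. The second coordinate gives
$$\langle n',z'\rangle-\gamma\|e'\|^2=\langle n,z\rangle-\gamma\|e\|^2 .$$
So $z'$ satisfies (2.1) for the planar triple. The first coordinate then gives $\Delta-M=\Delta'-M(\|e'\|^2+\|h'\|^2)\le0$. □

## 3. Relaxed projection algorithm and its convergence region

We allow $\nu$ to vary with $k$, and we make the following assumption.

**(A)** Either $S_k=C_k\times Q_k$ for all $k$ and $\partial c,\partial q$ are bounded on bounded sets, or $S_k=S$ for all $k$.

The boundedness condition is the usual one for relaxed methods, and it is automatic in finite dimension. It is not listed in [15], but the proof there identifies the weak cluster points using $P_S$ in place of $P_{S_k}$. Assumption (A) includes both choices of projection.

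---

**Algorithm 1** (the method of [15] with variable $\nu_k$).

**Step 0.** Take $w_0\in H$ and parameters $\lambda_k>0$, $\nu_k>0$, $\gamma_k\ge0$. Put $k=0$.

**Step 1.** Put $u_k=P_{S_k}(w_k-\lambda_kG^*Gw_k)$.

**Step 2.** With $T_k$ as in (1.2), put $z_k=P_{T_k}(w_k-\nu_k\lambda_kG^*Gu_k)$.

**Step 3.** Put $w_{k+1}=z_k$, increase $k$ by one and go to Step 1.

---

We first evaluate the threshold. From now on $r=1-s$.

**Lemma 3.1.** *If $\nu s\le2$, then $\gamma^*(s,\nu)=1-s$.*

**Proof.** Let $0\le\gamma<r$. We must show that $\Delta<0$ whenever $(e,h)\ne(0,0)$. This is clear for $e=0$, so assume $\|e\|=1$. Put $p=-\langle e,g\rangle$. We have $\|v\|^2=1+2\nu p+\nu^2\|g\|^2$ and $\nu^2\|g\|^2\le\nu^2s\|h\|^2\le2\nu\|h\|^2$. Hence
$$\Delta\le2\nu p-(\|v\|^2-\|z\|^2). \tag{3.1}$$
This settles the case $p<0$, so let $p\ge0$. Put
$$b=se-Fe,\qquad\kappa=\langle b,e\rangle,\qquad W=\kappa-\nu\langle b,g\rangle+\nu\|g\|^2 .$$
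Since $0\le sI-F\le sI$, we have $\kappa\ge\|b\|^2/s\ge\frac\nu2\|b\|^2$. Therefore
$$W\ge\frac\nu2\|b-g\|^2\qquad\text{and}\qquad W\ge\nu\Big\|\frac b2-g\Big\|^2\ge\nu\Big(\frac\kappa2+p\Big)^2\ge2\nu\kappa p. \tag{3.2}$$
From $n=re+b-g$ we obtain
$$\langle n,v\rangle=r+p+\nu rp+W,\qquad\|n\|^2=r^2+2r(\kappa+p)+\|b-g\|^2 .$$
In particular $\langle n,v\rangle\ge r>\gamma$. The inequality $(p+X)^2\ge4pX$ with $X=\nu rp+W$, together with (3.2), gives
$$\begin{aligned}\langle n,v\rangle^2-r^2&\ge2r(\nu rp+W)+4p(\nu rp+W)\\&\ge2\nu r^2p+4\nu r\kappa p+4\nu rp^2+2\nu p\|b-g\|^2=2\nu p\|n\|^2 .\end{aligned}$$
Since $\gamma<r$, formula (2.2) yields $\|v\|^2-\|z\|^2>2\nu p$. By (3.1), $\Delta<0$. □

**Lemma 3.2.** *We have $\gamma^*(s,\nu)>0$ if and only if $\nu<\nu^*(s)$. Moreover, for every $t\in(0,2)$,*
$$\gamma^*(s,\nu)\ge\frac{1-\theta(t)}{2t}, \tag{3.3}$$
*where $\theta(t)=\max\{(1-t)^2,\varphi(t)\}$ and $\varphi(t)=(1-tr)^2+\dfrac{s(\nu-t)^2}{2\nu}$.*

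**Proof.** By (2.1),
$$\|v-tn\|^2\ge\|z\|^2+2(\tau-t)\langle n,z\rangle\ge\|z\|^2-2t\beta .$$
For $F=\operatorname{diag}(f_1,f_2)$, the $i$-th coordinate of $v-tn$ is $(1-t+tf_i)e_i+(t-\nu)\sqrt{f_i}\,h_i$. By the Cauchy–Schwarz inequality, its square is at most
$$\Big[(1-t+tf_i)^2+\frac{f_i(\nu-t)^2}{2\nu}\Big](e_i^2+2\nu h_i^2).$$
The bracket is convex in $f_i\in[0,s]$, so it is at most $\theta(t)$. Thus
$$\Delta\le-(1-\theta(t)-2t\gamma)\|e\|^2-2\nu(1-\theta(t))\|h\|^2,$$
which proves (3.3). For the equivalence, note that $s\le s_0$ if and only if $r+r^2\ge1$.

*Case 1: $s\le s_0$.* The function $\varphi$ is minimal at
$$t_0=\frac{\nu(1+r)}{s+2\nu r^2},\qquad\text{with}\qquad\varphi(t_0)=\frac{s(1-\nu r)^2}{s+2\nu r^2}.$$
Let $\nu<2/(rs)$. Then $\varphi(t_0)<1$. Also $t_0<2$, since $t_0$ increases strictly with $\nu$ and equals $2/(r+r^2)\le2$ at $\nu=2/(rs)$. So $\gamma^*>0$ by (3.3).

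If $\nu\ge2/(rs)$, take $F=sI$, $\|e\|=1$ and $h=re/\sqrt s$. Then $n=0$ and $\Delta=\nu r(\nu r-2/s)\ge0$, so $\gamma^*=0$.

*Case 2: $s>s_0$.* We have
$$\varphi(2)=1+\frac{s}{2\nu}\big[(\nu-2)^2-8\nu r\big].$$
The bracket is negative at $\nu=2$, and its larger root is $\nu^*(s)$. If $\nu<2$, then $\theta(\nu)<1$. If $2\le\nu<\nu^*(s)$, then $\varphi(2)<1$, so $\theta(t)<1$ for $t$ slightly below $2$. In both situations $\gamma^*>0$.

Now let $\nu\ge\nu^*(s)$, so that $\varphi(2)\ge1$. Put $n_2=r(1-2r)+s(\frac12-\frac1\nu)$. Since $1/\nu^*(s)=\frac12+r-\sqrt{r(1+r)}$, we have
$$n_2\ge s\sqrt{r(1+r)}-r^2>0 .$$
The last inequality holds because $s^2(1+r)-r^3=1-r-r^2>0$. Put $n_1=\sqrt{n_2\varphi(2)}$ and take
$$F=\operatorname{diag}(0,s),\qquad e=(n_1,\,1-2r),\qquad h=\Big(0,\frac{\sqrt s\,(2-\nu)}{2\nu}\Big). \tag{3.4}$$
Then $n=(n_1,n_2)$, and $v-2n=(-n_1,\varphi(2))$ is orthogonal to $n$. For $\gamma=0$, (2.1) gives $z=v-2n$. Hence $\Delta=\varphi(2)^2-\varphi(2)\ge0$ and $\gamma^*=0$. □

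**Theorem 3.1.** *Let $\Gamma\neq\emptyset$ and let (A) hold. Suppose that the triples $(\lambda_kL,\nu_k,\gamma_k)$ lie in a compact subset of $\mathcal D$. Then the sequences $\{w_k\}$ and $\{u_k\}$ of Algorithm 1 converge weakly to the solution $\lim_kP_\Gamma w_k$. The hypothesis on the parameters holds in each of the following cases:*

(i) *$\inf_k\lambda_k>0$, $\ \inf_k\nu_k>0$, $\ \nu_k\lambda_k\le2/L$ and $\sup_k(\lambda_kL+\gamma_k)<1$;*

(ii) *$\inf_k\lambda_k>0$, $\ \lambda_kL\le s<1$, $\ \nu_k=\nu<\nu^*(s)$, and $\sup_k\gamma_k$ is less than the positive number $\gamma^*(s,\nu)$.*

**Proof.** By upper semicontinuity, $M\le-\varepsilon$ on the compact set for some $\varepsilon>0$. Put
$$E_k=\|w_k-u_k\|^2+\lambda_k\|Gu_k\|^2 .$$
Apply Lemmas 2.3 and 2.4 with $F=\lambda_kG^*G$ and $K=S_k\supseteq\Gamma$. This gives
$$\|z_k-w^*\|^2\le\|w_k-w^*\|^2-\varepsilon E_k\qquad\text{for all }w^*\in\Gamma. \tag{3.5}$$
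Since $w_{k+1}=z_k$, the sequence $\{w_k\}$ is bounded and $\sum_kE_k\le\operatorname{dist}(w_0,\Gamma)^2/\varepsilon$. As $\inf_k\lambda_k>0$, we get $w_k-u_k\to0$ and $Gu_k\to0$.

Let $\bar w=(\bar x,\bar y)$ be the weak limit of a subsequence of $\{w_k\}$. It is also the weak limit of the corresponding $u_k$, so $G\bar w=0$. If $S_k=S$, then $\bar w\in S$ because $S$ is weakly closed. Otherwise the first component of $u_k$ lies in $C_k$, and so
$$c(x_k)\le\|\xi_k\|\,\|w_k-u_k\|\to0 .$$
Weak lower semicontinuity gives $c(\bar x)\le0$, and likewise $q(\bar y)\le0$. Hence $\bar w\in\Gamma$, and Lemma 2.1 gives the convergence.

Case (i) follows from Lemma 3.1. Case (ii) follows from Lemma 3.2 and the monotonicity of $\gamma^*$ in $s$. □

**Remark 3.1.** Assume (1.3) and put $t=\sqrt{\nu L/2}<1/\sqrt2$. Then $\nu\lambda_kL<t$ and $\lambda_kL+\gamma_k<t+\frac12-t^2\le\frac34$. So case (i) already contains (1.3). It raises the bound on $\nu\lambda_kL$ from $1/\sqrt2$ to $2$ and the bound on $\lambda_kL+\gamma_k$ from $3/4$ to $1$. It also does not require $\{\lambda_k\}$ to converge.

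**Remark 3.2.** The supremum of $\nu s$ over $\mathcal D$ is $4$. Indeed, $s\nu^*(s)=2/r<4$ for $s\le s_0$. For $s>s_0$, the Cauchy–Schwarz inequality gives $s\nu^*(s)\le3(1-r)(1+3r)\le4$, with equality at $s=2/3$.

Knowledge of $L$ can be avoided by a nonincreasing step rule of the kind used in [16]. Put
$$L_k=\max\{\|G^*p\|^2:p\in\operatorname{span}\{Gw_k,Gu_k\},\ \|p\|\le1\}.$$
Computing $L_k$ is an eigenvalue problem of order at most two, and it needs no further application of $G$ or $G^*$.

**Corollary 3.1.** *Let $\Gamma\ne\emptyset$, let (A) hold, and fix $(s,\nu,\gamma)\in\mathcal D$ and $\lambda_0>0$. Run Algorithm 1 with $\nu_k=\nu$, $\gamma_k=\gamma$ and $\lambda_{k+1}=\min\{\lambda_k,s/L_k\}$, where $s/0=\infty$. Then $\{w_k\}$ and $\{u_k\}$ converge weakly to the same point of $\Gamma$.*

**Proof.** The sequence $\{\lambda_k\}$ is nonincreasing and bounded below by $\min\{\lambda_0,s/L\}$. Hence $\lambda_kL_k\le s\lambda_k/\lambda_{k+1}\to s$. Choose $s'>s$ with $(s',\nu,\gamma)\in\mathcal D$.

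Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{Gw_k,Gu_k\}$, and put $F_k=\lambda_kG^*\Pi_kG$. This operator agrees with $\lambda_kG^*G$ at $w_k$ and $u_k$, and it vanishes on $\Gamma$. For large $k$ it satisfies $0\le F_k\le\lambda_kL_kI\le s'I$. Lemmas 2.3 and 2.4, applied to $F_k$, give (3.5) for large $k$. The rest of the proof of Theorem 3.1 is unchanged. □

## 4. Halpern-type variant

The same region serves for the strongly convergent method of [15, Section 4], and we follow the scheme of the proof given there.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1. Let $w^\circ\in H$, and let $\alpha_k\in(0,1)$ satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Replace the update in Step 3 by $w_{k+1}=\alpha_kw^\circ+(1-\alpha_k)z_k$. Then $\{w_k\}$ converges strongly to $w^*=P_\Gamma w^\circ$.*

**Proof.** Inequality (3.5) still holds, so by induction $\|w_k-w^*\|\le\max\{\|w_0-w^*\|,\|w^\circ-w^*\|\}$. Put $\rho_k=\|w_k-w^*\|^2$ and $\delta_k=2\langle w^\circ-w^*,w_{k+1}-w^*\rangle$. Then
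$$\rho_{k+1}\le(1-\alpha_k)\|z_k-w^*\|^2+\alpha_k\delta_k\le(1-\alpha_k)(\rho_k-\varepsilon E_k)+\alpha_k\delta_k .$$
Both recursions of Lemma 2.2 follow, with $\zeta_k=(1-\alpha_k)\varepsilon E_k$ and $\sigma_k=\alpha_k\delta_k\to0$.

Suppose that $E_{k_j}\to0$. Since $\Delta\le0$, we have $\|z_k-u_k\|^2\le\max\{1,2\nu_k\}E_k$. Hence $w_{k_j+1}-w_{k_j}\to0$. As in Theorem 3.1, every weak cluster point $\bar w$ of $\{w_{k_j}\}$ lies in $\Gamma$, so $\langle w^\circ-w^*,\bar w-w^*\rangle\le0$. Thus $\limsup_j\delta_{k_j}\le0$, and Lemma 2.2 gives $\rho_k\to0$. □

## 5. Sharpness of the region

One step that increases the distance to a solution does not by itself prevent convergence. We must return to the same direction while losing less than we gained. In addition, all the half-spaces used must be linearizations of a single convex function.

For the return we use the classical fact that many small projections turn a vector with almost no loss of norm, as in [11, 12]. The ordered choice of weights that produces the function resembles Afriat's construction [1].

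**Lemma 5.1.** *Let $p\ne w$ be unit vectors in $\mathbb R^3$, let $d\notin\mathbb Rw$, and let $0<\rho<1$. There are unit vectors $p_0=p,p_1,\dots,p_m=w$ with $\rho_j:=\langle p_j,p_{j+1}\rangle\in(0,1)$ such that, for $N_j=(p_j-\rho_jp_{j+1})/\sqrt{1-\rho_j^2}$,*
$$\prod_{j<m}\rho_j>\rho,\qquad\langle N_j,p_i\rangle<0\quad(i\ge j+2),\qquad\langle N_{m-1},d\rangle>0 .$$

**Proof.** Write $p=w\cos\alpha-T\sin\alpha$, where $\alpha\in(0,\pi]$ and $T\perp w$ is a unit vector. Choose $l\ge3$ with $\cos^l(\alpha/l)>\rho$. Put $\delta=\alpha/l$ and
$$p_j=w\cos((l-j)\delta)-T\sin((l-j)\delta),\qquad0\le j<l .$$
Choose a unit vector $b\perp w$ with $b\ne T$ and $\langle b,d\rangle>0$. Put $a=2(b-T)/(1-\langle b,T\rangle)$, so that $\langle a,b\rangle=2$ and $\langle a,T\rangle=-2$. For $\eta>0$ let $m=l+2$ and
$$p_l=\frac{w+\eta a}{\|w+\eta a\|},\qquad p_{l+1}=\frac{w+\eta b}{\|w+\eta b\|},\qquad p_{l+2}=w .$$

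Let $\eta\to0$. Then eventually all $\rho_j\in(0,1)$, and $\prod\rho_j\to\cos^l\delta$. For $j\le l-2$ and $i\ge j+2$,
$$\langle N_j,p_i\rangle\to-\sin\big((\min\{i,l\}-j-1)\delta\big)<0 .$$
Further, $N_{l-1}\to-T$, $N_l\to(a-b)/\|a-b\|$ and $N_{l+1}=b$. Since $\langle N_j,p_i\rangle=\langle N_j,p_i-p_{j+1}\rangle$, the three remaining products satisfy
$$\frac{\langle N_{l-1},p_{l+1}\rangle}{\eta}\to-2-\langle T,b\rangle,\qquad\frac{\langle N_{l-1},w\rangle}{\eta}\to-2,\qquad\frac{\langle N_l,w\rangle}{\eta}\to-\frac1{\|a-b\|}.$$
These limits are negative, so every sufficiently small $\eta$ works. □

**Theorem 5.1.** *Let $s,\nu>0$ and $\gamma\ge0$. In each case below there are a consistent finite-dimensional SEP, with $L=1$ and polyhedral functions $c,q$, and a starting point for which Algorithm 1 with $S_k=C_k\times Q_k$ behaves as stated.*

(i) *If $s+\gamma\ge1$, the constant parameters $(\lambda_k,\nu_k,\gamma_k)=(s,\nu,\gamma)$ give sequences $\{w_k\}$ and $\{u_k\}$ that stay at distance at least $1$ from $\Gamma$.*

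(ii) *Let $s+\gamma<1$, and suppose that $\gamma>\gamma^*(s,\nu)$ or $\nu>\nu^*(s)$. Then $\|w_k\|\to\infty$ for a periodic parameter sequence whose values are $(s,\nu,\gamma)$ and at most one further triple, which belongs to $\mathcal D$.*

**Proof.** In all the examples $H_2=\mathbb R$, $q\equiv-1$ and $y_0=0$. The $y$-components remain zero, and we omit them.

(i) Take $H_1=\mathbb R^2$, $Ax=x^{(1)}$, $B=0$, $c(x)=\max\{x^{(1)},x^{(2)}/2\}$ and $x_0=(1,1)$. If $s<1$, then $u_0=(0,1)$, and $x_0\in T_0$ because $1-s\le\gamma$. So $x_k=x_0$ for all $k$. If $s\ge1$, both projections are inactive and $x^{(1)}_{k+1}=(1+\nu s(s-1))x_k^{(1)}\ge1$. In either case the second coordinates of $x_k$ and $u_k$ remain equal to $1$, whereas $x^{(2)}\le0$ on $C$.

(ii) If $s\le s_0$ and $\nu>\nu^*(s)$, take $H_1=\mathbb R$, $A=1$, $B=0$, $c\equiv-1$ and $x_0=1$. Constant parameters give $x_{k+1}=(1-\nu rs)x_k$, and $1-\nu rs<-1$. We treat the other cases in four steps.

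*Step 1: there is a planar $s$-triple with $\Delta>0$, and with $n\ne0$ or $\beta>0$.*

If $s>s_0$ and $\nu>\nu^*(s)$, the triple (3.4) has these properties, since $\varphi(2)>1$. So let $\gamma>\gamma^*=\gamma^*(s,\nu)$. Take a normalized planar triple with $\Delta\ge0$ for the parameter $\gamma^*$. It has $e\ne0$, so $\beta=\gamma\|e\|^2>0$.

If $\langle n,v\rangle>\gamma^*\|e\|^2$, then by (2.2) passing from $\gamma^*$ to $\gamma$ increases $\Delta$ strictly. Otherwise $z=v$ and $\langle n,v\rangle<\gamma\|e\|^2$. Then $g\ne0$, since $g=0$ would give $\langle n,v\rangle\ge r\|e\|^2>\gamma\|e\|^2$. Replace $e$ by $e-\epsilon g$ with small $\epsilon>0$. This preserves $\langle n,v\rangle<\gamma\|e\|^2$ and increases $\Delta$ by $2\nu\epsilon\|g\|^2$.

*Step 2: an expanding step in $\mathbb R^3$.*

By continuity of $\Delta$ at this triple, we may assume that $F$ is invertible and that $u=F^{-1/2}h$ satisfies $u+e\ne0$. Add a third coordinate by the replacements
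$$F\mapsto F\oplus0,\qquad e\mapsto(e,\epsilon),\qquad h\mapsto(h,0),\qquad u\mapsto\big(u,-\langle n,u\rangle/\epsilon\big).$$
Then $n$ becomes $(n,\epsilon)\ne0$. The new vectors satisfy $h=F^{1/2}u$ and $\langle n,u\rangle=0$. For small $\epsilon>0$ we still have $\Delta>0$, and $w=u+e$ has a nonzero third coordinate. The vector $Fw$ is nonzero and has third coordinate zero, so $Fw\notin\mathbb Rw$. Rescale so that $\|w\|=1$.

Since $w-Fw=u+n$, the point $u$ is the projection of $w-Fw$ onto $K=\{x:\langle n,x\rangle\le0\}$. The identity in Lemma 2.3, with $w^*=0$, gives
$$\|w^+\|^2=1+\Delta>1 .$$

Take $H_1=H_3=\mathbb R^3$, $A=(F/s)^{1/2}$ and $By=(0,0,y)$. Then $G^*G=(F/s)\oplus1$ and $L=1$. A step from $w$ with parameters $(s,\nu,\gamma)$ and $C_k=K$ leads to $w^+$. Steps that use half-spaces through the origin commute with positive scaling. So if $w^+$ is a positive multiple of $w$, the choice $c=\langle n,\cdot\rangle$ finishes the proof. Assume from now on that it is not.

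*Step 3: the return to the direction $w$.*

Apply Lemma 5.1 with $p=w^+/\|w^+\|$, $d=Fw$ and $\rho=1/\|w^+\|$. For $\mu$ near $0$ put
$$w_\mu=\big(I-\nu\mu F(I-\mu F)\big)^{-1}w,\qquad p_m^\mu=\frac{w_\mu}{\|w_\mu\|},\qquad p_j^\mu=p_j\quad(j<m).$$
For $j<m$ and a unit vector $N$ put
$$\Theta_j^\mu(N)=P_{N^\perp}\big(p_j-\nu\mu FP_{N^\perp}(p_j-\mu Fp_j)\big).$$
The map $N\mapsto\Theta_j^0(N)/\|\Theta_j^0(N)\|$ is a smooth involution of the open subset $\{0<\langle N,p_j\rangle<1\}$ of the unit sphere. It is therefore a diffeomorphism, and it sends $N_j$ to $p_{j+1}$. By the implicit function theorem there are unit vectors $N_j^\mu\to N_j$ and numbers $\rho_j^\mu\to\rho_j$, as $\mu\to0$, such that
$$\Theta_j^\mu(N_j^\mu)=\rho_j^\mu\,p_{j+1}^\mu .$$

Write $\ell_j=\langle N_j^\mu,\cdot\rangle$, so that $\ell_j(p_{j+1}^\mu)=0$. Since $\langle N_j,p_j\rangle>0$, the form $\ell_j$ is positive, for small $\mu$, at $p_j$ and at both points projected in $\Theta_j^\mu(N_j^\mu)$. Hence, for small $\mu>0$, a step from $p_j$ with parameters $(\mu s,\nu,0)$ and $C_k=\{\ell_j\le0\}$ leads exactly to $\rho_j^\mu p_{j+1}^\mu$.

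We have $\ell_{m-1}(w_\mu)=0$ and $\langle N_{m-1},Fw\rangle>0$. So, for small $\mu>0$,
$$\ell_{m-1}(w_\mu-\mu Fw_\mu)<0,\qquad\ell_{m-1}(w)=-\nu\mu\,\ell_{m-1}\big(F(I-\mu F)w_\mu\big)<0. \tag{5.1}$$
By Lemma 5.1 and continuity, for small $\mu$ we also have $\ell_j(p_i^\mu)<0$ and $\ell_j(w)<0$ whenever $j+2\le i\le m$, and
$$R:=\frac{\|w^+\|}{\|w_\mu\|}\prod_{j<m}\rho_j^\mu>1 .$$
Fix $\mu\in(0,1)$ with all these properties and with $\nu\mu s\le2$. By Lemma 3.1, $(\mu s,\nu,0)\in\mathcal D$.

Put $\ell_m=\ell_{m-1}+\sigma\langle w_\mu,\cdot\rangle$. By (5.1), we can choose $\sigma>0$ so small that $\ell_m$ is negative at $w_\mu-\mu Fw_\mu$ and at $w$. In a step from $p_m^\mu$ with parameters $(\mu s,\nu,0)$ and $C_k=\{\ell_m\le0\}$, both projections are inactive. By the definition of $w_\mu$, this step leads to $w/\|w_\mu\|$.

*Step 4: one convex function generates all the half-spaces.*

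For $0\le j\le m$ we have shown that
$$\ell_j(p_j^\mu)>0,\qquad\ell_j(p_i^\mu)\le0\quad(j<i\le m),\qquad\ell_j(w)<0. \tag{5.2}$$
Put $\ell_{m+1}=\langle n,\cdot\rangle$, $p_{m+1}^\mu=w$ and $a_{m+1}=1$. Choose $a_m,a_{m-1},\dots,a_0>0$, in this order, so large that
$$a_j\ell_j(p_j^\mu)>\max_{i>j}a_i\ell_i(p_j^\mu)\qquad\text{and}\qquad a_j\ell_j(w)<\ell_{m+1}(w).$$
Define $c=\max_{0\le j\le m+1}a_j\ell_j$. Since $c(0)=0$, we have $0\in\Gamma$.

By (5.2) and the choice of the weights, $a_j\ell_j$ is the only active piece of $c$ at positive multiples of $p_j^\mu$. At such points Algorithm 1 necessarily uses $C_k=\{\ell_j\le0\}$.

Start from $x_0=w$. Take one step with $(s,\nu,\gamma)$, then $m+1$ steps with $(\mu s,\nu,0)$, and repeat. By Steps 2 and 3, $x_{k+m+2}=Rx_k\ne0$ for all $k$. Hence $\|x_k\|\to\infty$. □

## 6. Examples

Both examples are computed exactly.

### 6.1. Example 6.1

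In [15, Example 5.1], $C=Q$ is the disc of radius $15$ in $\mathbb R^2$, $A=B$ is an isometric embedding, $L=2$ and $w_0\in S$. Between 383 and 451 iterations of (1.2) are reported there.

Theorem 3.1(i) admits $\lambda_k=1/4$, $\nu_k=4$ and any constant $\gamma_k\in[0,1/2)$. With these parameters both projections are inactive, and
$$w_1=\Big(\frac{x_0+y_0}{2},\frac{x_0+y_0}{2}\Big)\in\Gamma .$$
So one iteration solves this problem. Under (1.3) we have $\nu<1/2$, and each iteration multiplies $Gw_k$ by $1-2\nu\lambda_k(1-2\lambda_k)>7/8$.

### 6.2. Example 6.2

Large values of $\nu$ also cause failure with constant parameters. Let $\gamma=0$, $0<s<1$ and
$$\nu s\ge2\big(\sqrt r+\sqrt{1+r}\big)^2=\min_{\tau>2}\Big(\tau+\frac{\tau^2r}{\tau-2}\Big).$$
Choose $\tau>2$ with $\nu s=\tau+\tau^2r/(\tau-2)$. Put $\sigma=1-2/\tau$ and $a=\sqrt{\tau(r+\sigma)/2}$. Take $H_1=\mathbb R^2$, $Ax=x^{(2)}$, $B=0$, $q\equiv-1$, $\lambda_k=s$ and
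$$c(x)=\frac{2a}{\tau}|x^{(1)}|+(r+\sigma)x^{(2)} .$$
From $x_0=(a,1)$ we get $u_0=(a\sigma,-\sigma)$, and $T_0$ has normal $n=(2a/\tau,\,r+\sigma)$. Then
$$x_1=(a,1+\nu s\sigma)-\tau n=(-a,1).$$
By symmetry $x_2=x_0$, so the method cycles.

Thus, for constant parameters with $\gamma=0$ and $s>s_0$, convergence holds under (A) when $\nu<\nu^*(s)$ and can fail when $\nu\ge\nu^*(s)/s$. Both bounds tend to $2$ as $s\to1$. Hence, even for constant step sizes, $(0,2]$ is exactly the set of factors $\nu$ that work with $\gamma=0$ for every $\lambda\in(0,1/L)$.

## 7. Conclusion

For consistent split equality problems satisfying (A), the function $\gamma^*(s,\nu)$ separates guaranteed weak convergence of the variable-step relaxed projection method from failure. It equals $1-s$ for $\nu\le2/s$, and it vanishes exactly for $\nu\ge\nu^*(s)$.

Three points remain open. For $2/s<\nu<\nu^*(s)$, we have the planar characterization of $\gamma^*$ and the bound (3.3), but no closed form. The critical case $\gamma=\gamma^*(s,\nu)$ is not decided in general. Finally, the construction in Section 5 varies the step size, so it does not exclude a larger region for constant parameters or for factors $\nu_k$ computed from the iterates.
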